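# Conditionally Tight Algorithms and Encodings for Argumentation on Clique-width

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract argumentation is tractable on attack graphs of small directed clique-width. Given a $k$-expression, the known running times depend on $k$ as $2^{O(k)}$ for stable, admissible and complete semantics, and as $2^{2^{O(k)}}$ for preferred, semi-stable and stage semantics.

We determine the hidden constants, with optimality conditional on hypotheses about SAT. Given a $k$-expression, stable, admissible and complete extensions can be counted in time $3^k$, $4^k$ and $5^k$, up to polynomial factors. These bases are optimal under the primal pathwidth SETH. Stage extensions can be counted in time $2^{O(3^k/\sqrt k)}$, and preferred and semi-stable extensions in time $2^{O(4^k/\sqrt k)}$, again up to polynomial factors. These exponents are optimal up to a constant factor under the primal pathwidth ETH. We classify credulous and skeptical acceptance in the same way. For the first three semantics, we also express the number of extensions as the difference of the model counts of two CNFs of directed incidence clique-width $(\log_3 q+o(1))k$, where $q=3,4,5$. The coefficient $\log_3 q$ is optimal under the primal pathwidth SETH.

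## 1 Introduction

Many reasoning problems that are hard in general become tractable on inputs with a decomposition of small width. The dependence on the width then decides which inputs can be handled. This applies to dynamic programming and also to encodings into satisfiability, where any factor lost in the width enters the exponent of the running time.

In abstract argumentation [2] the input is a directed graph of attacks. Directed clique-width is an attractive measure for such graphs because it can be small when attacks are numerous. Mahmood, Hecher, Groven and Fichte [1] study encodings into (Q)SAT that increase clique-width linearly. Their main algorithmic conclusion is the following.

**Proposition 1** ([1]). *Given a framework with a $k$-expression, counting and acceptance take time $2^{O(k)}\,\mathrm{poly}(n)$ for stable, admissible and complete semantics. They take time $2^{2^{O(k)}}\mathrm{poly}(n)$ for preferred, semi-stable and stage semantics.*

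Their lower bounds, which assume the Exponential Time Hypothesis (ETH), exclude $o(k)$ in place of $O(k)$. Such bounds do not distinguish $2^{2^k}$ from $2^{100^k}$. We therefore ask: *what are the right constants, for the running times and for the encodings?*

*Our contributions* are as follows.

1. We give algorithms with explicit bases for all six semantics. They also work for multi-clique-width, which can be exponentially smaller than clique-width [9].
2. We prove matching lower bounds under the primal pathwidth hypotheses pw-SETH and pw-ETH. For the double-exponential problems, the bounds match even in the factor $1/\sqrt k$.
3. For the three basic semantics, we give encodings whose width has the optimal leading coefficient under pw-SETH. They return the count as a difference of two model counts, whereas the encodings of [1] are designed to preserve solutions bijectively.

| Problems | Time in [1] | Time here | Tight under |
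|---|---|---|---|
| $\mathsf{exist}_{\rm stab},\ \mathsf c_{\rm stab},\ \mathsf s_{\rm stab},\ \#_{\rm stab}$ | $2^{O(k)}$ | $3^k$ | pw-SETH |
| $\mathsf c_{\rm adm},\ \mathsf c_{\rm comp},\ \mathsf c_{\rm pref},\ \#_{\rm adm}$ | $2^{O(k)}$ | $4^k$ | pw-SETH |
| $\#_{\rm comp}$ | $2^{O(k)}$ | $5^k$ | pw-SETH |
| $\mathsf c_{\rm stage},\ \mathsf s_{\rm stage},\ \#_{\rm stage}$ | $2^{2^{O(k)}}$ | $2^{O(3^k/\sqrt k)}$ | pw-ETH |
| $\mathsf s_{\rm pref},\ \#_{\rm pref},\ \mathsf c_{\rm semi},\ \mathsf s_{\rm semi},\ \#_{\rm semi}$ | $2^{2^{O(k)}}$ | $2^{O(4^k/\sqrt k)}$ | pw-ETH |

| Encoding of | Width in [1] | Width here | Tight under |
|---|---|---|---|
| $\#_{\rm stab}$ | $11k+2$ | $k+o(k)$ | pw-SETH |
| $\#_{\rm adm}$ | $11k+2$ | $k\log_3 4+o(k)$ | pw-SETH |
| $\#_{\rm comp}$ | $22k+4$ | $k\log_3 5+o(k)$ | pw-SETH |

*Table 1: Results for a given $k$-expression, without polynomial factors in the running times. The symbols $\mathsf c$, $\mathsf s$ and $\#$ denote credulous acceptance, skeptical acceptance and counting. The existence and acceptance problems not listed are trivial or polynomial on all frameworks.*

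**Theorem 2** (Main result). *Given a $k$-expression, or just a multi-$k$-expression, each problem in the upper part of Table 1 can be solved in the listed time, multiplied by $\mathrm{poly}(n)$. Under pw-SETH, none of the bases in the first three rows can be lowered. Under pw-ETH, $O$ cannot be replaced by $o$ in the last two rows. The lower bounds hold for each listed problem, even if the input has a given path decomposition of width $k$.*

Theorem 2 combines Theorems 5, 10, 11, 16 and 20. The encodings are treated in Theorems 6 and 7 and Corollary 18.

**Related Works.** Dvořák, Szeider and Woltran [3] introduced dynamic programming over $k$-expressions for argumentation. Treewidth algorithms, encodings and ETH lower bounds appear in [4, 5, 6]. Four-state summaries of admissible sets, and the idea of storing the states of larger competitors, go back to [3, 4]. We know of no earlier lower bounds that identify the bases. Model counting is single-exponential in directed incidence clique-width [7]. Mengel and Wallon [8] compare widths of encodings up to constant factors, and Iwata and Yoshida [24] give reductions that preserve the leading coefficient of a width.

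Our algorithms use inclusion–exclusion and fast Möbius inversion [12], following work on domination for clique-width [11] and multi-clique-width [10]. Our single-exponential lower bounds group variables as in [13, 14]. Sending an index through a separator of logarithmic size is the method of [17]. Foucaud et al. [18] use Sperner families for this purpose. Our clause and maximality gadgets adapt [19, 20, 23]. The main new ingredient in the lower bounds is a gadget in which a *single* separator argument carries three, four or five states. The same gadgets serve for the single-exponential and the double-exponential bounds.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ for an indicator. A maximum over the empty set is $0$. The input length $n$ includes any supplied expression or decomposition. Statements marked $\star$ are proved in Section 6.

**Satisfiability.** The number of models of a CNF $\varphi$ is $\#\varphi$. Its *primal graph* joins variables that share a clause. Its *directed incidence graph* has the variables and clauses as vertices. It has an edge $(C,x)$ if $x\in C$, and an edge $(x,C)$ if $\bar x\in C$.

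**Computational Complexity.** Consider 3-SAT where the input includes a width-$r$ path decomposition of the primal graph.

- *pw-SETH* [14] asserts that no $\varepsilon>0$ allows time $(2-\varepsilon)^r\,\mathrm{poly}(n)$.
- *pw-ETH* (cf. [15]) asserts that time $2^{o(r)}\,\mathrm{poly}(n)$ is impossible.

The first follows from the Strong ETH (SETH), and also from the Set Cover Conjecture [14]. The second follows from the first, and also from ETH. We assume neither ETH nor SETH. A recent preprint [16] builds on an announced subexponential algorithm for CNFs of fixed clause width, which would refute both. We have not checked that algorithm, and nothing here depends on it.

**Abstract Argumentation.** A *framework* (AF) is a finite directed graph $F=(A,R)$ of arguments and attacks. Self-attacks are allowed. For $S\subseteq A$, let $S^\oplus$ be the set of arguments attacked by $S$. The *range* of $S$ is $S^+=S\cup S^\oplus$. The set $S$ is *conflict-free* if $S\cap S^\oplus=\emptyset$. It *defends* $a$ if all attackers of $a$ lie in $S^\oplus$. A conflict-free set is

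- *admissible* if it defends all its members;
- *complete* if its members are exactly the arguments it defends;
- *stable* if its range is $A$;
- *preferred* if it is an inclusion-maximal admissible set;
- *semi-stable* if it is admissible and its range is inclusion-maximal among admissible sets;
- *stage* if its range is inclusion-maximal among conflict-free sets.

For a semantics $\sigma$, these sets are its *extensions*, and $\#_\sigma(F)$ is their number. The problem $\mathsf{exist}_\sigma$ asks whether there is one. The problems $\mathsf c_\sigma$ and $\mathsf s_\sigma$ ask whether a given argument lies in some extension and in every extension, respectively.

Stable extensions are admissible. Every admissible set lies in a preferred extension, and preferred extensions are complete [2]. Hence $\mathsf c_{\rm adm}$, $\mathsf c_{\rm comp}$ and $\mathsf c_{\rm pref}$ coincide.

A *labeling* is a map $\lambda:A\to\{0,\frac12,1\}$. It is *complete* if
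$$\lambda(a)=1-\max\{\lambda(a'):(a',a)\in R\}\qquad\text{for all }a\in A.\tag{1}$$
The map $\lambda\mapsto\lambda^{-1}(1)$ is a bijection from complete labelings to complete extensions [21].

Throughout, we put
$$q_{\rm stab}=q_{\rm stage}=3,\qquad q_{\rm adm}=q_{\rm pref}=q_{\rm semi}=4,\qquad q_{\rm comp}=5.$$

**Graphs and Clique-width.** A *multi-$k$-expression* [9] builds a directed graph whose vertices carry sets of colors from $[k]$. It has four operations.

- $c(a)$ creates a vertex $a$ with color $c$.
- $\oplus$ forms the disjoint union of two graphs.
- $\rho_{c\to C}$ replaces color $c$, wherever it occurs, by the colors in $C\subseteq[k]$.
- $\eta_{c,d}$ inserts every edge $(a,a')$ such that $a$ has color $c$ and $a'$ has color $d$. We allow $c=d$ and $a=a'$.

In a *$k$-expression* all sets $C$ are singletons. The *directed clique-width* is the least $k$ for which a $k$-expression exists. We write $F_b$ for the colored graph built at node $b$ of the parse tree.

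A *path decomposition* is a sequence of vertex sets, called bags. Each edge lies within a bag, and the bags containing any given vertex form a non-empty interval. Its width is the largest bag size minus one. Width $k$ yields a $(k+2)$-expression in polynomial time: give each vertex of the current bag a private color, and all discarded vertices one further color.

## 3 K-Expression-Aware Algorithms and Encodings

Fix an AF $F=(A,R)$ with a multi-$k$-expression, where $2\le k\le n$. Write $q=q_\sigma$. None of our proofs uses the encodings of [1].

### 3.1 Basic Semantics

**Signed Valuations.** Let $V=\{0,\dots,q-1\}$. We give each value a sign and forbid certain ordered pairs.

| $\sigma$ | Signs of $0,\dots,q-1$ | Forbidden pairs $(x,y)$ |
|---|---|---|
| stab | $+,-,+$ | $(2,1),(2,2)$ |
| adm | $+,-,+,+$ | $(3,1),(3,2),(3,3),(2,3)$ |
| comp | $+,-,+,-,+$ | those with $\lfloor x/2\rfloor+\lceil y/2\rceil>2$ |

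A valuation $f:A\to V$ is *allowed* if no attack $(a,a')$ gives a forbidden pair $(f(a),f(a'))$. Its sign is the product of the signs of the values $f(a)$.

*Intuition.* Inclusion–exclusion replaces "attacked by the extension" with "no condition" minus "not attacked by the extension". After this replacement only prohibitions remain. They are ordered by strength, so only the largest value in each color matters.

**Lemma 3** ($\star$, Correctness). *For $\sigma\in\{\mathrm{stab},\mathrm{adm},\mathrm{comp}\}$, the signs of the allowed valuations sum to $\#_\sigma(F)$. Restricting the sum to $f(a)=q-1$ counts the extensions containing $a$.*

**Example 4.** Take two mutually attacking arguments under stable semantics. The valuations $00,01,10,11$ cancel. The other allowed valuations are $20$ and $02$, which give the two stable extensions.

**Tables.** For $u\in V^k$, let $T_b(u)$ be the sum of the signs of those allowed valuations of $F_b$ whose maximum on each color $c$ is $u_c$. We compute these tables from all-ones tables by pointwise products and *local steps*
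$$T'(y,z)=\sum_x K(y,x)\,T(x,z).\tag{2}$$
Here $x$ and $y$ range over the values of at most two chosen coordinates, $z$ denotes the other coordinates, and $K$ has entries in $\{0,1,-1\}$.

1. At $c(a)$, start from the all-ones table. Multiply by the sign of $u_c$, and by $\mathbf 1[u_d=0]$ for each $d\ne c$.
2. At $\eta_{c,d}$, set an entry to zero if $(u_c,u_d)$ is forbidden.
3. At $\rho_{c\to C}$, move entries along $u_d\leftarrow\max(u_c,u_d)$ for each $d\in C\setminus\{c\}$. If $c\notin C$, then also move them along $u_c\leftarrow0$. Entries moved to the same place are added.
4. At $\oplus$, take prefix sums in every coordinate of both child tables. Multiply the results pointwise, and take consecutive differences in every coordinate.

After the root, move entries along $u_c\leftarrow 0$ for every $c$.

**Theorem 5** (Runtime-UB). *For $\sigma\in\{\mathrm{stab},\mathrm{adm},\mathrm{comp}\}$, the final table has the value $\#_\sigma(F)$ at $(0,\dots,0)$. Given a multi-$k$-expression, it is computed in time $q_\sigma^k\,\mathrm{poly}(n)$.*

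*Proof.* Rules 1 and 3 follow from the definition of $T_b$. The forbidden pairs are closed upwards in $V^2$, and none contains $0$. Hence an attack inserted by $\eta_{c,d}$ gives a forbidden pair if and only if the two maxima do. This also covers empty colors, and it proves Rule 2.

The prefix sum at $u$ counts, with signs, the allowed valuations that are at most $u_c$ on each color $c$. This quantity is multiplicative over disjoint unions, and differences invert prefix sums. This proves Rule 4. The last moves add up all entries, so Lemma 3 applies. There are polynomially many steps. Each uses $O(q^k)$ operations on integers of polynomial length. ∎

**The Encoding.** We now translate this computation into a CNF. Let $s=\lceil\log_2k\rceil$. Split the coordinates into $\lceil k/s\rceil$ blocks of size at most $s$. Encode the values of each block injectively by $\lceil s\log_3q\rceil$ ternary digits, sending zero to zero. The total number of digits is
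$$\ell=k\log_3q+O(k/\log k).$$
Extend all tables and matrices by zero outside the codewords. A local step now acts on $O(s)$ digits. Each initial table arises from the all-ones table on $\{0,1,2\}^\ell$ by one diagonal local step per block.

Our formulas have a *sign variable* $\pi$ and disjoint sets $X_1,\dots,X_\ell$ of other variables. Under an assignment, a set always *passes* digit $0$. It passes digit $1$ if all its variables are true, and digit $2$ if all are false. A formula $\varphi$ *represents* the table
$$T(u)=\sum_{\alpha\models\varphi}(-1)^{\alpha(\pi)}\prod_{i=1}^{\ell}\mathbf 1[X_i\text{ passes }u_i\text{ under }\alpha].\tag{3}$$

For the all-ones table, take the unit clause $\bar\pi$ and empty sets $X_i$. For a product, conjoin the two formulas on disjoint variables and unite their sets $X_i$. Add a new sign variable, constrained to be the exclusive or of the two old ones.

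For a local step with matrix $K$ on a set $J$ of digits, add bits that encode two words $x,y\in\{0,1,2\}^J$, each word having exactly one encoding. Add also a new sign variable $\pi'$ and variables $z_{i,1},z_{i,2},v_i,v_i'$ for $i\in J$. Add the clauses
$$\bar z_{i,1}\vee\bigvee_{v\in X_i}\bar v,\qquad\qquad \bar z_{i,2}\vee\bigvee_{v\in X_i}v\qquad(i\in J).\tag{4}$$
Then add the truth-table CNF, over $\pi$ and the new variables, of the following conditions.

- The bits encode words $x,y$ with $K(y,x)\ne0$.
- The variable $z_{i,j}$ is false unless $x_i=j$.
- The pair $(v_i,v_i')$ may always be $(1,0)$. It may be $(1,1)$ if $y_i=1$, and $(0,0)$ if $y_i=2$. Nothing else is permitted.
- We have $(-1)^{\pi'}=(-1)^{\pi+e}K(y,x)$. Here $e$ is the number of true variables $z_{i,j}$, plus the number of $i$ with $y_i\ne0$ and $(v_i,v_i')=(1,0)$.

Finally replace $X_i$ by $\{v_i,v_i'\}$ for $i\in J$.

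Let $\varphi$ be the formula for the final table. Put $\varphi^+=\varphi\wedge\bar\pi$ and $\varphi^-=\varphi\wedge\pi$.

*Intuition.* A color class of variables can be all true, all false or mixed, so it can hold a ternary digit. The signs make reading and writing this digit exact.

**Theorem 6** ($\star$, Correctness). *For $\sigma\in\{\mathrm{stab},\mathrm{adm},\mathrm{comp}\}$, we have $\#_\sigma(F)=\#\varphi^+-\#\varphi^-$.*

**Theorem 7** ($\star$, CW-Awareness). *From a multi-$k$-expression of $F$, one can compute $\varphi^+$ and $\varphi^-$ in polynomial time, together with $k'$-expressions of their directed incidence graphs, where $k'=k\log_3q_\sigma+O(k/\log k)$.*

### 3.2 Semantics Using Subset-Maximization

Let $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stage}\}$, and let $\lambda$ be a labeling. The *height* of an argument $a$ is $\lambda(a)$ for preferred and semi-stable semantics, and $\lfloor\lambda(a)\rfloor$ for stage semantics.

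Call $\lambda$ *feasible* if the heights at the two ends of each attack sum to at most $1$. An argument is *open* if it has label $0$ and no attacker with label $1$. Call $\lambda$ *valid* if it is feasible and has no open argument. Put $Z(\lambda)=\lambda^{-1}(1)$ for preferred semantics, and $Z(\lambda)=\lambda^{-1}(\{0,1\})$ otherwise.

**Lemma 8** ($\star$, Correctness). *The map $\lambda\mapsto\lambda^{-1}(1)$ is a bijection from the valid labelings with inclusion-maximal $Z(\lambda)$ to the $\sigma$-extensions.*

A *signature* is a pair $(h,P)$, where $h$ assigns a height to each color and $P\subseteq h^{-1}(0)$. There are $q^k$ signatures. A signature *fits* a labeling $\lambda$ of $F_b$ if

- $\lambda$ is feasible in $F_b$;
- $h(c)$ is the maximum height on color $c$, for every $c$; and
- every open argument of $F_b$ has a color in $P$.

The *type* $\tau_b(\Lambda)$ of a set $\Lambda$ of labelings is the set of signatures that fit some member of $\Lambda$. Types commute with unions of sets of labelings.

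*Intuition.* The colors in $P$ are promised a later attack from the extension. Additional promises preserve fitting, so a type consists of monotone set families. This saves the factor $\sqrt k$.

**Lemma 9** ($\star$, Types). *There are $2^{O(q^k/\sqrt k)}$ types. At a node $b$ with a single child $b'$, the type $\tau_b(\Lambda)$ can be computed from $\tau_{b'}(\Lambda)$. At a union with children $b_1,b_2$, we have $\tau_b(\Lambda_1\times\Lambda_2)=\tau_{b_1}(\Lambda_1)\otimes\tau_{b_2}(\Lambda_2)$ for a fixed operation $\otimes$. Each update takes time $2^{O(k)}$.*

**Theorem 10** (Runtime-UB). *For $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stage}\}$ and a given multi-$k$-expression, $\#_\sigma$ can be solved in time $2^{O(q_\sigma^k/\sqrt k)}\,\mathrm{poly}(n)$.*

*Proof.* The *profile* of a labeling $\lambda$ of $F_b$ is the triple $(E,W,Y)$ of the types of
$$\{\lambda\},\qquad\{\mu:Z(\mu)\supseteq Z(\lambda)\},\qquad\{\mu:Z(\mu)\supsetneq Z(\lambda)\}.$$
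For each profile that occurs, we store the number of labelings that have it. Leaves are handled directly. At a node with one child, we update the three types by Lemma 9. At a union, two profiles combine to
$$\bigl(E_1\otimes E_2,\ \ W_1\otimes W_2,\ \ (Y_1\otimes W_2)\cup(W_1\otimes Y_2)\bigr),$$
and their counts are multiplied. Counts that reach the same profile are added.

A labeling of $F$ is valid if and only if some signature $(h,\emptyset)$ fits it. At the root, we sum the counts of the profiles in which $E$ contains such a signature and $Y$ does not. By Lemma 8, the sum is $\#_\sigma(F)$. By Lemma 9, each node involves $2^{O(q^k/\sqrt k)}$ pairs of profiles. ∎

### 3.3 Credulous and Skeptical Reasoning

**Theorem 11** (Runtime-UBs). *Given a multi-$k$-expression, the existence and acceptance problems in Table 1 can be solved within the listed bounds.*

*Proof.* To count the extensions containing $a$, restrict the leaf of $a$. In Theorem 5, keep only the value $q-1$. In Theorem 10, keep only $\lambda(a)=1$, leaving the competitors $\mu$ unrestricted. Comparing the result with $0$ and with $\#_\sigma(F)$ decides the two acceptance problems. Existence follows from counting. For $\mathsf c_{\rm comp}$ and $\mathsf c_{\rm pref}$, solve $\mathsf c_{\rm adm}$. ∎

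## 4 Lower Bounds: Are These the Right Constants?

### 4.1 Testing Equality with Few Arguments

A *linked formula* consists of a CNF $\varphi$, a message set $[M]$ and a set of *links*. Each link has a left side and a right side. A side is a set of variables, each carrying a message, and all sides are pairwise disjoint. We require that every model of $\varphi$ makes exactly one variable true on each side. We also include the clause $x\vee\bar x$ for every variable $x$.

A *solution* is a model in which the two true variables of each link carry the same message.

Extend the primal graph by one vertex per link, adjacent to the variables on its sides. A *$(\kappa,\gamma)$-layout* is a path decomposition of this graph with at most $\kappa$ links and at most $\gamma$ variables in each bag.

We write messages over the alphabets
$$\Sigma_3=\{\mathsf I,\mathsf D,\mathsf N\},\qquad\Sigma_4=\Sigma_3\cup\{\mathsf U\},\qquad\Sigma_5=\Sigma_3\cup\{\mathsf D',\mathsf N'\}.$$
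The *compatible* unordered pairs of letters are
$$\mathsf{II},\quad\mathsf{DD},\quad\mathsf{DN},\quad\mathsf{DU},\quad\mathsf{UU},\quad\mathsf D'\mathsf D',\quad\mathsf D'\mathsf N'.$$
Let $*$ exchange $\mathsf D$ with $\mathsf N$ and $\mathsf D'$ with $\mathsf N'$, and fix $\mathsf I$ and $\mathsf U$. It acts on words letter by letter.

**Lemma 12.** *Let $q\in\{3,4,5\}$ and $M\le q^p/(7\sqrt p)$. In time $\mathrm{poly}(q^p)$ one can find words $e_1,\dots,e_M\in\Sigma_q^p$ such that $e_i$ and $e_j^*$ are compatible at every position if and only if $i=j$.*

*Proof.* Give $\mathsf D,\mathsf D'$ weight $1$, give $\mathsf N,\mathsf N'$ weight $-1$, and give $\mathsf I,\mathsf U$ weight $0$. The weight of a uniformly random word has mean $0$ and variance at most $p$. By Chebyshev's inequality, at least three quarters of the words have weight in $(-2\sqrt p,2\sqrt p)$. This interval contains at most $5\sqrt p$ integers. So at least $3q^p/(20\sqrt p)\ge M$ words share one weight. Choose $M$ of them.

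Every compatible pair has non-negative weight. The compatible pairs of weight zero are exactly the pairs $x,x^*$. The weights of $e_i$ and $e_j^*$ sum to zero. Hence these words are compatible at every position exactly when $e_j^*=e_i^*$. ∎

We replace each link by $p$ arguments, called *wires*. A left variable with message $i$ has, at the $j$-th wire of its link, the $j$-th letter of $e_i$. Right variables use $e_i^*$ instead. Under a model, the letters of the two true variables are the *active letters* of the wire. By Lemma 12, a model is a solution if and only if the active letters of every wire are compatible.

**Stable and Admissible Extensions.** A *guard* for $(a,B)$ is a fresh self-attacking argument that attacks $a$ and is attacked by all members of $B$. An admissible set that contains $a$ must meet $B$.

For $q\in\{3,4\}$, the AF $F_q$ contains the wires, an argument $t$, and two mutually attacking arguments $x,\bar x$ for each variable. It has a guard for $(t,C)$ for each clause $C$. For a variable $x$ and a wire $w$ of its link, we add the following.

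| Letter of $x$ at $w$ | Addition |
|---|---|
| $\mathsf D$ | the attack $(x,w)$ |
| $\mathsf N$ | the attack $(w,x)$ |
| $\mathsf I$ | a guard for $(t,\{\bar x,w\})$ |
| $\mathsf U$ | a guard for $(w,\{\bar x\})$ |

For a solution $\alpha$, let $S_\alpha$ consist of $t$, the true literals, and the wires with active letters $\mathsf{II}$.

**Lemma 13** ($\star$, Correctness). *For $q\in\{3,4\}$, the admissible sets of $F_q$ that contain $t$ are exactly the sets $S_\alpha$. For $q=3$, these are also exactly the stable extensions.*

**Complete Extensions.** On labels, read $\neg x$, $\vee$ and $\wedge$ as $1-x$, maximum and minimum. By (1), a fresh argument attacked exactly by $a_1,\dots,a_j$ has label $\neg(a_1\vee\dots\vee a_j)$. An argument attacked only by itself has label $\frac12$. So any term over existing arguments and the constant $\frac12$ can be *evaluated* by a gadget of linear size. The labels inside the gadget are determined by its inputs.

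The AF $F_5$ contains the wires and the mutually attacking pairs $x,\bar x$. A wire $w$ is attacked by every $x$ with letter $\mathsf D$ at $w$. For every $x$ with letter $\mathsf D'$ at $w$, it is attacked by an argument evaluating $x\wedge\frac12$. We define two kinds of terms.

- The *hard tests* are the clauses of $\varphi$, the terms $\bar x\vee w$ where $x$ has letter $\mathsf I$ at $w$, and the terms $\bar x\vee\neg w$ where it has letter $\mathsf N$.
- The *soft tests* are the terms $(w\wedge\neg w)\vee(\bar x\wedge\frac12)$ where $x$ has letter $\mathsf D'$ or $\mathsf N'$ at $w$.

Let $\nu\ge1$ be the number of variables. For each test $\theta$, add an argument evaluating $\neg\theta$ and $3\nu$ fresh mutually attacking pairs. The evaluating argument attacks one member of each of these pairs.

*Intuition.* The letters $\mathsf D'$ and $\mathsf N'$ require a wire to have label $\frac12$. The added pairs enforce this through counting: labelings that pass all tests have far more completions than the others.

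**Lemma 14** ($\star$, Correctness). *Suppose there are $n_1$ hard tests and $n_2$ soft tests. The linked formula has a solution if and only if $\#_{\rm comp}(F_5)\ge(3^{n_1}2^{n_2})^{3\nu}$.*

**Lemma 15** (Width). *Given a $(\kappa,\gamma)$-layout, one can construct $F_q$ and a path decomposition of it of width $p\kappa+O(\gamma)$, in time polynomial in the input length and $q^p$.*

*Proof.* In each bag, replace links by their wires and variables by their literals. Add $t$ if $q\le4$. Each guard or evaluating gadget has $O(\gamma)$ arguments. Its neighbors among the wires, the literals and $t$ lie in a common bag. Insert a copy of that bag and add the gadget to the copy. For a test, repeat the enlarged bag once for each of its $3\nu$ pairs, adding one pair at a time. ∎

### 4.2 Basic Semantics

Both of our reductions start from a 3-CNF $\psi$ and a path decomposition of its primal graph with bags of size at most $r$. Assign each clause to a bag containing its variables. List the clauses as $C_1,\dots,C_m$ in the order of these bags. We may assume $m\ge2$.

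The *lifetime* of a variable is the interval from its first to its last clause index. If it contains $j$, then the variable lies in the bag of $C_j$. Greedy interval coloring therefore gives each variable a *slot* in $[r]$, such that variables in the same slot have disjoint lifetimes. Call $(j,i)$ *tied* if some variable in slot $i$ has both $j$ and $j+1$ in its lifetime. A matrix $a\in\{0,1\}^{m\times r}$ is *correct* if

- (A) row $j$ satisfies $C_j$ for every $j$, where each variable is read from its slot; and
- (B) $a_{j,i}=a_{j+1,i}$ whenever $(j,i)$ is tied.

Then $\psi$ is satisfiable if and only if a correct matrix exists.

**Theorem 16** (Stable/Admissible/Complete LB). *Assume pw-SETH and let $\varepsilon>0$. None of the following problems can be solved in time $(q-\varepsilon)^k\,\mathrm{poly}(n)$, given a $k$-expression or a path decomposition of width $k$:*

- *$\mathsf{exist}_{\rm stab}$, $\mathsf c_{\rm stab}$, $\mathsf s_{\rm stab}$ and $\#_{\rm stab}$, for $q=3$;*
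- *$\mathsf c_{\rm adm}$, $\mathsf c_{\rm comp}$, $\mathsf c_{\rm pref}$ and $\#_{\rm adm}$, for $q=4$;*
- *$\#_{\rm comp}$, for $q=5$.*

*Proof.* Let $g=\lfloor\log_2(q^p/(7\sqrt p))\rfloor$. Since $g/p\to\log_2q$, we can fix a constant $p$ with $g\ge1$ and $(q-\varepsilon)^{p/g}<2$. Use $\{0,1\}^g$ as the message set. Pad $r$ to a multiple of $g$, and split the slots into ordered blocks of size $g$.

Take a variable $a_{j,i}$ for each matrix entry, and include the clauses (A). For each $j<m$ and each block $\beta$, create a link $(j,\beta)$ with one variable per message on each side. Add clauses that make exactly one variable true on each side. On the left, its message must be $(a_{j,i})_{i\in\beta}$. On the right, it must be $(a_{j+1,i})_{i\in\beta}$. In both messages, position $i$ is replaced by $0$ if $(j,i)$ is not tied. Each of these constraints has constant size. The solutions correspond to the correct matrices.

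For each $j\in[m]$ and each block $\beta$, in lexicographic order, form a bag from those of the following that exist:

- the variables $a_{j,i}$ with $i\in\beta$, and the at most three variables of row $j$ read by $C_j$;
- the left side of $(j,\beta)$ and the right side of $(j-1,\beta)$;
- the links $(j,\beta')$ with $\beta'\le\beta$, and the links $(j-1,\beta')$ with $\beta'\ge\beta$.

This is an $(r/g+1,O(1))$-layout. By Lemma 15, $F_q$ has a path decomposition and an expression of width $k=pr/g+O(1)$.

Each listed problem reveals whether a solution exists. For $q=3$, Lemma 13 handles existence, counting and credulous acceptance of $t$. Moreover, a guard is skeptically accepted exactly when there is no stable extension. For $q=4$, ask whether $t$ is credulously accepted. To use counting instead, add a self-attack to $t$. This removes exactly the admissible sets containing $t$, so two counts suffice. For $q=5$, use Lemma 14.

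An algorithm as in the statement would thus decide $\psi$ in time $(q-\varepsilon)^{pr/g}\,\mathrm{poly}(n)$, contrary to pw-SETH. ∎

To apply this bound to encodings, we need an explicit base for model counting.

**Lemma 17** ($\star$). *Given a $k'$-expression of the directed incidence graph of a CNF, its models can be counted in time $3^{k'}\mathrm{poly}(n)$.*

**Corollary 18** (CW-LB). *Assume pw-SETH. Let $\sigma\in\{\mathrm{stab},\mathrm{adm},\mathrm{comp}\}$ and $\varepsilon>0$. No polynomial-time Turing reduction from $\#_\sigma$ with a given $k$-expression to #SAT can supply, for each of its queries, an expression of the directed incidence graph with at most $(\log_3q_\sigma-\varepsilon)k+O(1)$ colors.*

*Proof.* Answering the queries by Lemma 17 would solve $\#_\sigma$ in time $(3^{-\varepsilon}q_\sigma)^k\,\mathrm{poly}(n)$. This contradicts Theorem 16. ∎

### 4.3 Semantics Using Subset-Maximization

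We now let an extension choose the matrix, and let a larger competitor exhibit an error in it. The competitor has to transmit only a slot number, so one link with $r$ messages serves all rows.

Construct a layered nondeterministic branching program that reads the entries of $a$ row by row, one entry per layer. Some edges *send* a slot number, and others *receive* one. The program has two branches.

- The first guesses a row $j$ and checks that it falsifies $C_j$. It sends $1$ in the first layer and receives $1$ in the last.
- The second guesses a tied position $(j,i)$. On reading $a_{j,i}$, it sends $i$ and stores that bit. It then guesses an entry $a_{j+1,i'}$ of the next row that differs from the stored bit, and receives $i'$ there.

Transitions may depend on the layer, so neither branch stores an index. The first branch has three states: before, inside and after the chosen row. The second has six: before sending, after receiving, and four states for the stored bit and for whether the next row has begun. Every path from source to sink has exactly one sending edge and exactly one receiving edge.

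Call the matrix entries *outer* variables, and introduce an *inner* variable for each edge. Add clauses stating that

- exactly one edge is chosen in each layer;
- the chosen edges form a path from source to sink; and
- each chosen edge agrees with the entry it reads.

Create one link. Its left side consists of the sending edges and its right side of the receiving edges, with the slot numbers as messages. Bags containing the link and the variables of two consecutive layers form a $(1,O(1))$-layout. In the second branch, the link enforces $i=i'$. Therefore
$$\text{a matrix extends to a solution}\iff\text{it is not correct.}\tag{5}$$

Let $q=q_\sigma$, and let $p$ be the least positive integer with $r\le q^p/(7\sqrt p)$. We extend $F_q$ to an AF $G_\sigma$.

1. Add a self-attacking argument $z$. It is attacked by $t$, and it attacks all inner literals and all wires.
2. For semi-stable and stage semantics, add an argument $\bar t$ in mutual attack with $t$. For each outer literal $l$, add a self-attacking *copy* $l^\circ$ attacked by $l$.
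3. For stage semantics, let $\bar t$ also attack every argument of $F_3$ except the outer literals.

Let $L_a$ be the set of outer literals true in the matrix $a$. Put $Q_a=L_a$ for preferred semantics, and $Q_a=L_a\cup\{\bar t\}$ otherwise. Let $G'_\sigma$ be built like $G_\sigma$, after adding one inner variable $y$ that occurs only in the clause $y\vee\bar y$.

**Lemma 19** ($\star$, Correctness). *In both $G_\sigma$ and $G'_\sigma$, the $\sigma$-extensions without $t$ are exactly the sets $Q_a$ with $a$ correct. Moreover, $G'_\sigma$ has twice as many $\sigma$-extensions containing $t$ as $G_\sigma$.*

**Theorem 20** (Preferred/Semi-Stable/Stage LB). *Assume pw-ETH. None of the following problems can be solved in time $2^{o(q^k/\sqrt k)}\,\mathrm{poly}(n)$, given a $k$-expression or a path decomposition of width $k$:*

- *$\mathsf c_{\rm stage}$, $\mathsf s_{\rm stage}$ and $\#_{\rm stage}$, for $q=3$;*
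- *$\mathsf s_{\rm pref}$, $\#_{\rm pref}$, $\mathsf c_{\rm semi}$, $\mathsf s_{\rm semi}$ and $\#_{\rm semi}$, for $q=4$.*

*Proof.* By Lemma 19, $\psi$ is satisfiable if and only if $t$ is not skeptically accepted in $G_\sigma$. For semi-stable and stage semantics, this is also equivalent to credulous acceptance of $\bar t$. The number of correct matrices is $2\,\#_\sigma(G_\sigma)-\#_\sigma(G'_\sigma)$. So each listed problem decides $\psi$ with at most two calls.

The minimality of $p$ gives $q^p/\sqrt p\le7qr$. In particular, the construction takes polynomial time. Take the decomposition from Lemma 15. Add $z$ and $\bar t$ to all bags, and add each copy to the bags of its literal. This gives a path decomposition and an expression of width at most $k=p+O(1)$, with $k\ge p$. Hence $q^k/\sqrt k=O(r)$. An algorithm as in the statement would decide $\psi$ in time $2^{o(r)}\,\mathrm{poly}(n)$. ∎

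## 5 Conclusion

Assuming pw-SETH and pw-ETH, Table 1 settles the dependence on the width of a given expression for counting and acceptance under all six semantics. It separates problems that Proposition 1 groups together. For instance, complete extensions are harder to count than admissible sets, although credulous acceptance is the same problem for both. Stage semantics is easier than semi-stable semantics.

Two questions about encodings remain open. Our optimal widths use a difference of two model counts, and we do not know whether bijective encodings can reach them. We have also not determined the optimal width of polynomial-size QBF encodings for the three maximization semantics.

## 6 Detailed Proofs

### Basic Semantics

**Proof of Lemma 3.** For stable and admissible semantics, group the allowed valuations by $S=f^{-1}(q-1)$. Only conflict-free sets $S$ occur. Every forbidden pair contains $q-1$. So once $S$ is fixed, the arguments $a\notin S$ choose their values independently, and the sum over the group is a product.

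For stable semantics, $a$ contributes the factor $1-\mathbf 1[a\notin S^\oplus]$. The product is $1$ if $S$ is stable, and $0$ otherwise.

For admissible semantics, $a$ contributes
$$1-\mathbf 1[a\notin S^\oplus]+\mathbf 1[a\notin S^\oplus\text{ and }a\text{ does not attack }S].$$
This is $0$ if $a$ attacks $S$ without being attacked by $S$, and $1$ otherwise. So the product indicates whether $S$ is admissible.

For complete semantics, group by the labeling $\lambda(a)=\frac12\lfloor f(a)/2\rfloor$. Let $\mu(a)$ be the largest label of an attacker of $a$. Then $f$ is allowed if and only if $\lceil f(a)/2\rceil\le2-2\mu(a)$ for all $a$. If $\lambda(a)=j/2$, the candidate values of $a$ are $2j$ and $2j+1$. They contribute
$$\mathbf 1[j\le2-2\mu(a)]-\mathbf 1[j+1\le2-2\mu(a)]=\mathbf 1[\lambda(a)=1-\mu(a)].$$
For $j=2$ the value $5$ does not exist, but the second indicator is then zero anyway. By (1), the product indicates whether $\lambda$ is complete.

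In all three cases, the condition $f(a)=q-1$ retains exactly those groups whose associated set contains $a$. ∎

**Proof of Theorem 6.** We show by induction that every formula represents the intended table. An empty set passes every digit, which settles the initial case. A union of two sets passes a digit if and only if both sets do. This settles products.

For a local step, fix a model $\alpha$ of the old formula and words $x,y$. Fix also $i\in J$, and consider first the signed sum over $z_{i,1},z_{i,2}$.

- If $x_i=0$, both variables are false and the sum is $1$.
- If $x_i=1$, then by (4) the sum is $1-\mathbf 1[\text{some variable of }X_i\text{ is false}]$.
- If $x_i=2$, the sum is $1-\mathbf 1[\text{some variable of }X_i\text{ is true}]$.

In every case, the sum indicates whether the old set $X_i$ passes $x_i$.

Next take the signed sum, over the permitted pairs $(v_i,v_i')$, of the indicator that $\{v_i,v_i'\}$ passes $u_i$. For $y_i=0$ it is $\mathbf 1[u_i=0]$. For $y_i\ne0$ it is $\mathbf 1[u_i\in\{0,y_i\}]-\mathbf 1[u_i=0]$. In both cases it equals $\mathbf 1[u_i=y_i]$.

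These choices are independent, and $\pi'$ is determined by the other variables. Summing over $\alpha$, $x$ and $y$, the new table has at $u$ the value $\sum_xK(u_J,x)\,T(x,u_{[\ell]\setminus J})$. This is (2).

By (3), the entry of the final table at $(0,\dots,0)$ is $\#\varphi^+-\#\varphi^-$. By Theorem 5, it is also $\#_\sigma(F)$. ∎

**Proof of Theorem 7.** The computation is a tree of polynomially many steps. Each step adds $O(s)$ variables and $2^{O(s)}=\mathrm{poly}(k)$ clauses. So the formulas are built in polynomial time.

We build the expression along the same tree. Between steps, $X_i$ has color $i$ and the sign variable has a private color. All other vertices have a *discard* color that receives no more edges.

In a local step, give the new variables private temporary colors. Create the new clauses one at a time in one further temporary color. Join each clause to its variables in the appropriate directions, and then discard it. A clause in (4) contains all of $X_i$ with one polarity, so a single edge operation joins it to $X_i$. Afterwards, discard the old sets $X_i$ with $i\in J$ and the old sign variable. Recolor $v_i,v_i'$ to $i$ and $\pi'$ to the sign color. Discard the remaining new variables.

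In a product, first move the two sign variables to distinct temporary colors. The disjoint union then unites the sets $X_i$. Add the new sign variable and its clauses as above. The final unit clause is added in the same way. In total we use $\ell+O(s)=k\log_3q+O(k/\log k)$ colors. ∎

### Semantics Using Subset-Maximization

**Proof of Lemma 8.** For a conflict-free set $S$, let $\lambda_S$ be $1$ on $S$, $0$ on $S^\oplus$ and $\frac12$ elsewhere.

Consider preferred and semi-stable semantics. Let $\lambda$ be valid, and put $S=\lambda^{-1}(1)$. By feasibility, every attacker and every target of $S$ has label $0$. Since no argument is open, every argument with label $0$ lies in $S^\oplus$. Hence $S$ is admissible and $\lambda=\lambda_S$. Conversely, $\lambda_S$ is valid for every admissible $S$. The set $Z(\lambda_S)$ is $S$ for preferred semantics and $S^+$ for semi-stable semantics. This proves the claim in both cases.

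For stage semantics, $\lambda$ is valid if and only if $S=\lambda^{-1}(1)$ is conflict-free and $\lambda^{-1}(0)\subseteq S^\oplus$. In that case $\lambda_S$ is valid too, and $Z(\lambda)\subseteq Z(\lambda_S)=S^+$. Equality holds only for $\lambda=\lambda_S$. So the maximal valid labelings are exactly the $\lambda_S$ for stage extensions $S$. ∎

**Proof of Lemma 9.** Fix a type and a vector $h$ with $j$ zeros. The sets $P$ for which $(h,P)$ lies in the type form an upward closed family of subsets of $h^{-1}(0)$. Hansel [22] proved that a $j$-element set has at most $3^{\binom{j}{\lfloor j/2\rfloor}}$ such families. There are $q-2$ non-zero heights, and $\binom{j}{\lfloor j/2\rfloor}=O(2^j/\sqrt{j+1})$. So the logarithm of the number of types is at most a constant times
$$\sum_{j=0}^k\binom kj(q-2)^{k-j}\frac{2^j}{\sqrt{j+1}}=q^k\,\mathbb E\bigl[(B+1)^{-1/2}\bigr],$$
where $B$ is binomial with parameters $k$ and $2/q$. The identity $\binom kj/(j+1)=\binom{k+1}{j+1}/(k+1)$ gives $\mathbb E[1/(B+1)]\le q/(2k+2)$. By Jensen's inequality, the sum is $O(q^k/\sqrt k)$.

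For the updates, consider a single labeling and the three operations.

*Union.* A signature $(h,P)$ fits $\lambda_1\cup\lambda_2$ if and only if $h=\max(h_1,h_2)$ for some signatures $(h_1,P)$ and $(h_2,P)$ that fit $\lambda_1$ and $\lambda_2$. This defines $\otimes$.

*Edge insertion $\eta_{c,d}$.* The new attacks preserve feasibility exactly when $h(c)+h(d)\le1$. Assume this. If $h(c)<1$, the open arguments do not change, so $(h,P)$ fits afterwards if and only if it fitted before. If $h(c)=1$, then $h(d)=0$, and exactly the open arguments with color $d$ cease to be open. So $(h,P)$ fits afterwards if and only if $(h,P\cup\{d\})$ fitted before.

*Relabeling.* Let $\rho(x)$ be the set of colors that replaces color $x$. The old vector $h$ becomes $h'(y)=\max\{h(x):y\in\rho(x)\}$. For $P'\subseteq h'^{-1}(0)$, put $P=\{x:\rho(x)\cap P'\ne\emptyset\}$. Then $P\subseteq h^{-1}(0)$. An argument has a new color in $P'$ if and only if it had a color in $P$. So $(h',P')$ fits afterwards if and only if $(h,P)$ fitted before.

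All three rules refer only to signatures, so they apply to types. Enumerating signatures, or pairs of signatures, takes time $2^{O(k)}$. ∎

### Lower Bounds

**Proof of Lemma 13.** Let $S$ be admissible with $t\in S$. It contains no guard. By conflict-freeness and the clause guards, it contains exactly one literal of each variable, and these literals form a model $\alpha$.

Consider a wire $w$. If an active letter is $\mathsf I$, its guard forces $w\in S$. If $w\in S$, conflict-freeness excludes the active letters $\mathsf D$ and $\mathsf N$, and the guards of $w$ exclude $\mathsf U$. So either $w\in S$ and the active letters are $\mathsf{II}$, or $w\notin S$ and neither letter is $\mathsf I$. If an active letter is $\mathsf N$, then $S$ must attack $w$, so the other active letter is $\mathsf D$. The possible pairs are therefore $\mathsf{II}$, $\mathsf{DD}$, $\mathsf{DN}$, $\mathsf{DU}$ and $\mathsf{UU}$. Hence $\alpha$ is a solution and $S=S_\alpha$.

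Conversely, let $\alpha$ be a solution. A wire in $S_\alpha$ has no attack to or from a true literal, so $S_\alpha$ is conflict-free. We check that $S_\alpha$ attacks each of its attackers.

- A false literal is attacked by its complement.
- A wire that attacks a true literal has an active $\mathsf N$, and hence an active $\mathsf D$.
- A clause guard is attacked because $\alpha$ is a model.
- A guard for $(t,\{\bar x,w\})$ is attacked by $\bar x$ if $x$ is false, and by $w$ if $x$ is true.
- If $w\in S_\alpha$, every variable $x$ with letter $\mathsf U$ at $w$ is false. So $\bar x$ attacks the corresponding guard.

Thus $S_\alpha$ is admissible.

Now let $q=3$. Every guard attacks $t$, and is therefore attacked by $S_\alpha$. Every wire outside $S_\alpha$ has an active $\mathsf D$. So $S_\alpha$ is stable. Conversely, all attackers of $t$ attack themselves. Hence every stable extension contains $t$. Being admissible, it is some $S_\alpha$. ∎

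**Proof of Lemma 14.** Each pair $x,\bar x$ has three labelings that satisfy (1). A choice for all variables is a *configuration*. It determines every label except those in the pairs attached to the tests.

Consider such a pair $u,u'$ for a test $\theta$, where $u$ is the attacked member. Equation (1) reads $\lambda(u')=1-\lambda(u)$ and $\lambda(u)=\min(\theta,\lambda(u))$. This has $1+2\theta$ solutions. So a configuration extends to exactly
$$\prod_\theta(1+2\theta)^{3\nu}$$
complete labelings.

Hard tests have value at most $1$, and soft tests have value at most $\frac12$. Call a configuration *good* if all these bounds are attained. Put $\Theta=(3^{n_1}2^{n_2})^{3\nu}$. A good configuration contributes $\Theta$, and every other configuration contributes at most $(2/3)^{3\nu}\Theta$. Since $3^\nu(2/3)^{3\nu}=(8/9)^\nu<1$, the total reaches $\Theta$ if and only if a good configuration exists.

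It remains to show that the good configurations are the solutions. The clause tests, which include all $x\vee\bar x$, have value $1$ exactly when the configuration is a Boolean model. Fix such a model. The wire tests of false variables attain their bounds automatically.

A wire has label $0$ if it has an active $\mathsf D$. Otherwise, it has label $\frac12$ if it has an active $\mathsf D'$, and label $1$ if not. The test of an active letter requires label $1$ for $\mathsf I$, label $0$ for $\mathsf N$, and label $\frac12$ for $\mathsf D'$ and $\mathsf N'$. So both active letters must lie in the same one of the groups $\{\mathsf I\}$, $\{\mathsf D,\mathsf N\}$ and $\{\mathsf D',\mathsf N'\}$. The pairs $\mathsf{NN}$ and $\mathsf N'\mathsf N'$ give label $1$ and fail. The other five pairs pass, and they are exactly the compatible pairs over $\Sigma_5$. ∎

**Proof of Lemma 17.** By inclusion–exclusion, the model count is $\sum(-1)^{|U|}$, summed over all assignments $\alpha$ and all sets $U$ of clauses falsified by $\alpha$. The condition on $(\alpha,U)$ can be checked edge by edge.

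Call a non-empty color class at node $b$ *live* if an operation above $b$ inserts, or inserts again, an edge at one of its vertices. That operation joins the whole class to a common vertex. So a live class contains only variables or only clauses.

For a live class of variables, record the non-empty set of truth values that occur in it. This has three possibilities. For a live class of clauses, record whether it meets $U$. This has two. At each node, store for each of the at most $3^{k'}$ records the signed number of partial pairs $(\alpha,U)$ that respect all edges inserted so far.

Leaves are immediate. An edge operation on two non-empty classes deletes the records in which the clause class meets $U$ and the variable class contains the satisfying value. Classes that cease to be live are then summed out. A relabeling unites the records of the merged classes.

At a union, consider the colors that are live in both children. Each has the same kind of vertices on both sides, and its two records combine by union. In these coordinates, sum both tables over all smaller or equal records in the inclusion order. Multiply the results, leaving the other coordinates independent, and invert the summation. Done one coordinate at a time, this takes $O(k'3^{k'})$ arithmetic operations. At the root no class is live, and the single entry is the model count. ∎

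**Proof of Lemma 19.** The first statement uses only (5) and the fact that outer variables lie on no side. So it suffices to prove it for $G_\sigma$.

*Preferred and semi-stable semantics.* A conflict-free set containing $t$ uses only arguments of $F_4$. Its only possible new attackers are $z$ and $\bar t$, and $t$ attacks both. By Lemma 13, the admissible sets containing $t$ are still exactly the $S_\alpha$. A set without $t$ cannot defend an inner literal or a wire against $z$. So the admissible sets without $t$ are exactly the subsets of the sets $Q_a$.

For preferred semantics, $Q_a$ has a proper admissible superset exactly when $a$ extends to a solution. The claim follows from (5).

For semi-stable semantics, a proper subset of $Q_a$ has a smaller range, because its range misses $\bar t$ or the copy of a literal in $L_a$. Because of the copies, an admissible set whose range contains $Q_a^+$ must contain $L_a$. It is therefore a subset of $Q_a$, or a set $S_\alpha$ with $\alpha$ extending $a$. The range $Q_a^+$ consists of the outer literals, the copies of $L_a$, the arguments $t$ and $\bar t$, and some clause guards. If $\alpha$ extends $a$, then $S_\alpha^+$ contains all of these and also $z$. So $Q_a$ is semi-stable exactly when $a$ extends to no solution. By (5), this means that $a$ is correct.

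*Stage semantics.* The set $Q_a$ is conflict-free. Its range misses only $z$ and the copies of the literals false in $a$. Let $S$ be a stage extension without $t$, and extend its outer literals to some $L_a$. Then $S^+\subseteq Q_a^+$, and maximality gives equality. This forces $Q_a\subseteq S$. Every other argument is attacked by $Q_a$ or by itself, so $S=Q_a$.

If a solution $\alpha$ extends $a$, then $S_\alpha$ is stable in $F_3$. Hence $S_\alpha^+=Q_a^+\cup\{z\}$, and $Q_a$ is not a stage extension. Conversely, let $S$ be conflict-free with $S^+\supsetneq Q_a^+$. Then $L_a\subseteq S$, so no further copy lies in $S^+$. Thus $z\in S^+$, which gives $t\in S$ and $\bar t\notin S$. So $S$ lies in $F_3$ and is stable there. By Lemma 13, $S=S_\alpha$ for a solution $\alpha$ extending $a$. Again (5) gives the claim.

*Doubling.* The range of a conflict-free set contains $z$ if and only if the set contains $t$. In all three semantics, a set containing $t$ can therefore be beaten only by another set containing $t$.

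Call a set a *candidate* if it contains $t$ and is admissible, or, for stage semantics, conflict-free. The candidates of $G'_\sigma$ are the sets $S\cup\{y\}$ and $S\cup\{\bar y\}$, where $S$ is a candidate of $G_\sigma$. For stage semantics, $S$ itself is also a candidate, but it is beaten by $S\cup\{y\}$. Adding $y$ or $\bar y$ enlarges the range by exactly $y$, $\bar y$ and their clause guard. Hence each of $S\cup\{y\}$ and $S\cup\{\bar y\}$ is an extension of $G'_\sigma$ if and only if $S$ is an extension of $G_\sigma$. ∎
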